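\documentclass[12pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\opt}{\operatorname{opt}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{A Tight Competitive Lower Bound for Solving $Ax=b$\\ with a Transpose or a Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a symmetric system, MINRES uses essentially no more matrix-vector products than the best linear iteration chosen in hindsight. We determine how close a randomized algorithm can come to this guarantee, in exact arithmetic, once a second operator is available: either the transpose of a general real matrix, or a diagonal preconditioner with entries in $\{1,2\}$ for a positive definite matrix. In both cases the best competitive ratio in dimension $n$ is $\Theta(n/\log n)$, for every relative residual between $1/n$ and $1/2$. Indeed, halving the residual takes $\Omega(n)$ products in the worst case, even among systems that a tailored iteration solves with $O(\log n)$ products. Similarly, for large $\kappa$, small $\varepsilon$ and unrestricted dimension, the known $\Omega(\kappa\log(1/\varepsilon))$ and $\Omega(\sqrt\kappa\log(1/\varepsilon))$ lower bounds persist among systems that a tailored iteration solves with $O(\log(\kappa/\varepsilon))$ products. If the $O(\log n)$-step iteration must work for all right-hand sides at once, we prove a lower bound of $\Omega(n/\log n)$.
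\end{abstract}

\section{Introduction}

Suppose we wish to solve a nonsingular $n\times n$ system $Ax=b$ using matrix-vector products, up to a residual
\begin{equation}\label{eq:goal}
\norm{Ax-b}\le\varepsilon\norm{b}.
\end{equation}
The worst-case cost is now understood. Derezi\'nski, Epperly and Meyer \cite{DEM} proved that randomized algorithms need $\Omega(\kappa\log(1/\varepsilon))$ products with $A$ and $A^\top$ at condition number $\kappa$, and $\Omega(\sqrt\kappa\log(1/\varepsilon))$ if $A$ is positive definite. Shamir \cite{Shamir} gave a short proof, in which the algorithm may even know $A$ up to a rotation. Chen et al.\ \cite{Angle} extended this approach to transpose-free methods on normal matrices.

The hard instances in these works are hard because no short iteration solves them. This leaves a different question open: \emph{when a short iteration does exist, can an algorithm take advantage of it?} With a single operator the answer is yes. MINRES and GMRES find the best polynomial for the given system without knowing anything about it, and this is a main reason for their success. With two operators the situation has been unclear. Nachtigal, Reddy and Trefethen \cite{NRT} showed that each of three standard nonsymmetric solvers can beat the other two by a factor polynomial in $n$, and Faber and Manteuffel \cite{FM} ruled out optimal short recurrences for general matrices. Neither result excludes a cleverer algorithm that keeps up with all iterations. The same issue arises with several preconditioners \cite{BG,GRS}, where the complete search space grows exponentially and is pruned heuristically.

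We give a tight answer for both settings. If a $k$-step iteration exists, exhaustive search solves the system with $2^{k+1}$ products, and reading the matrix solves it with $n$. We show that the better of these two trivial methods has the optimal competitive ratio, up to a constant. This holds even for positive definite systems, as soon as iterations may rescale one fixed set of coordinates.

The proof is a general reduction. Given a hard system, we encrypt its solution under a key of logarithmic length, and store the ciphertext and the cipher inside a matrix that is larger by a constant factor. An iteration that knows the key can decrypt. To any algorithm with few queries, the ciphertext is statistically indistinguishable from noise. No computational assumption is used. The resulting matrices are dense and artificial and the constants are large, so the results limit what can be guaranteed and say little about typical inputs.

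Several ideas are borrowed. The cipher is a continuous analogue of the iterated Even--Mansour cipher, and we follow Lampe, Patarin and Seurin \cite{LPS} in conditioning on the queries, coupling, and composing two independent halves. Keyed constructions from Haar oracles also appear in quantum cryptography \cite{ABGL}, with a different type of query. Proving mixing by local contraction is in the spirit of Oliveira \cite{Oliveira}. Conditioning a Haar matrix on adaptive queries is as in \cite{DEM,Lu,Shamir}, the use of Wishart matrices comes from \cite{BHSW}, and encoding many operators in two is classical \cite{KS}. The main new difficulty is that a linear lower bound leaves room for only $O(1)$ hidden rotations, so each of them must be reused many times.

\textbf{AI usage.} This note was written by an AI model, and has not been checked by a human.

\section{Setup and Main Results}

An algorithm observes $b\ne0$ and adaptively submits vectors $x$, receiving $(Ax,A'x)$ for each. It may be randomized, may perform arbitrary measurable computations, and may return any vector. We consider two models:
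\begin{itemize}
\item In the \emph{two-sided model}, $A$ is a nonsingular real matrix and $A'=A^\top$.
\item In the \emph{preconditioned model}, $A$ is symmetric positive definite, and $A'=D$ is a diagonal matrix with diagonal entries in $\{1,2\}$, known to the algorithm.
\end{itemize}
We call $x$ an \emph{$\varepsilon$-solution} if it satisfies \eqref{eq:goal}.

A \emph{$k$-step program} is an algorithm with $k$ queries, in which each query, and the output, is a linear combination with fixed coefficients of $b$ and the previous answers. Its output is $pb$, where $p=p(A,A')$ is a noncommutative polynomial of degree at most $k$. Let
\[
\opt_\varepsilon(A,b):=\min\{k:\text{some $k$-step program returns an $\varepsilon$-solution}\}.
\]
The program may be tailored to the instance. For example, a run of GMRES, LSQR or $D$-preconditioned conjugate gradients from $x=0$ becomes a program once its scalars are recorded.

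\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds in both models, for all $n\ge C$. Suppose an algorithm with at most $T$ queries returns a $\frac12$-solution with probability at least $2/3$ on every $n\times n$ system with
\[
\cond(A)\le n^4\qquad\text{and}\qquad\opt_{1/n}(A,b)\le C\log n .
\]
Then $T\ge cn$.
\end{theorem}

Next, the worst-case lower bounds in terms of the condition number survive the promise that an exponentially shorter program exists.

\begin{theorem}\label{thm:kappa}
There are universal constants $c,C>0$ such that the following holds for all $\kappa\ge C$ and $0<\varepsilon\le c$, in some dimension $n=O((\kappa/\varepsilon)^2)$. Suppose an algorithm with at most $T$ queries returns an $\varepsilon$-solution with probability at least $2/3$ whenever
\[
\cond(A)\le\kappa\qquad\text{and}\qquad\opt_\varepsilon(A,b)\le C\log(\kappa/\varepsilon).
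\]
Then $T\ge c\kappa\log(1/\varepsilon)$ in the two-sided model, and $T\ge c\sqrt\kappa\log(1/\varepsilon)$ in the preconditioned model.
\end{theorem}

At the price of a logarithmic factor, which we do not know how to remove, the short program can be made to invert the entire matrix.

\begin{theorem}\label{thm:all}
There are universal constants $c,C>0$ such that the following holds in both models, for all $n\ge C$. Suppose an algorithm with at most $T$ queries returns a $\frac12$-solution of $Ax=e_1$ with probability at least $2/3$, whenever $\cond(A)\le n^4$ and some program $p$ with at most $C\log n$ steps satisfies $\norm{Ap-I}\le1/n$. Then $T\ge cn/\log n$.
\end{theorem}

\textbf{The optimal competitive ratio.} In the spirit of instance optimality \cite{FLN}, call an algorithm \emph{$\rho$-competitive} if on every $n\times n$ system, with probability at least $2/3$, it returns an $\varepsilon$-solution within $\rho\cdot(\opt_\varepsilon(A,b)+1)$ queries. If $A'=A$, then GMRES has $\rho=1$. In both of our models, for every $\varepsilon\in[1/n,1/2]$, the best possible ratio is
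\[
\rho=\Theta(n/\log n).
\]
The lower bound follows from Theorem~\ref{thm:main}, by stopping the algorithm after $\rho(C\log n+1)$ queries. For the upper bound, query $wb$ for all words $w$ in $A,A'$ in order of length, and minimize the residual over the span of the queries. With $k=\opt_\varepsilon(A,b)$, this succeeds within $2^{k+1}$ queries. If it has not succeeded after $n$ queries, read $A$ with $n$ more. The ratio is at most $2n/\log_2n$ for $n\ge4$, both when $2^{k+1}\le n$ and when $2^{k+1}>n$.

\section{Proof of Theorems \ref{thm:main}--\ref{thm:all}}

Steps 1--3 build the cipher, Step 4 stores it in a linear system, and Steps 5--6 apply it to hard instances. In Steps 1--3, $m$ is a large odd integer, and $o(1)$ denotes a quantity bounded by a function of $m$ alone that tends to zero. We write $\norm{\cdot}_F$ for the Frobenius norm.

\subsection{Step 1: Standard Facts on Random Rotations}

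We need a constant number of public rotations that imitate Haar measure.

\begin{lemma}\label{lem:public}
There is a constant $d$ such that for all large odd $m$, there are $K_1,\ldots,K_d\in SO(m)$ with
\[
\Big\|\frac1d\sum_{a=1}^dK_a^{\otimes j}-\E\,U^{\otimes j}\Big\|\le\frac1{16}\qquad(j=2,4),
\]
where $U$ is Haar distributed on $O(m)$.
\end{lemma}

\begin{proof}
Bordenave and Collins \cite{BC} prove that for fixed $d$ and $j$, the $j$-th tensor powers of $d$ independent Haar orthogonal matrices, restricted to the complement of the invariant tensors, are strongly asymptotically free. The norm above therefore converges to that of an average of $d$ free Haar unitaries, which is $2\sqrt{d-1}/d$. Take $d$ large. Since $m$ is odd, changing signs puts the matrices in $SO(m)$, without affecting even tensor powers.
\end{proof}

A \emph{letter} is a uniform draw from $K_1,\ldots,K_d$, independent of everything else. For a letter $W$, write $\Phi(M)=\E\,WMW^\top$. The case $j=2$ gives $\norm{\Phi(M)-\frac{\tr M}{m}I}_F\le\frac1{16}\norm M_F$, and hence
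\begin{equation}\label{eq:expander}
\norm{\Phi(M)}_F\le\frac{\tr M}{\sqrt m}+\frac{\norm M_F}{16}\qquad(M\succeq0).
\end{equation}
Let $W_*$ be a product of $\lceil\log_2m\rceil$ letters. For fixed unit vectors $x,y$ and fixed $M$ with $\norm M\le1$,
\begin{equation}\label{eq:variance}
\E\Big(\ip{W_*x}{MW_*y}-\ip xy\frac{\tr M}{m}\Big)^2=O(1/m).
\end{equation}
Indeed, for a Haar rotation in place of $W_*$, this is concentration of a $2$-Lipschitz function about its mean \cite[Chapter~5]{Meckes}. Moreover, the left side equals $\ip{M_0\otimes M_0}{\E W_*^{\otimes4}(x\otimes y\otimes x\otimes y)}$, where $M_0$ is the traceless part of $M$. By Lemma~\ref{lem:public}, this is within $m^{-4}\norm{M_0}_F^2\le m^{-3}$ of its Haar value.

The cipher also uses hidden rotations. Call a random $G\in SO(m)$ \emph{partially revealed} if $G=G^0U$, where $G^0$ is fixed, and $U$ is Haar distributed among the rotations that fix pointwise a given subspace $V$ with $\dim V\le m/256$. We write $\Pi$ and $P=I-\Pi$ for the projections onto $V$ and $V^\perp$, so that $\norm\Pi_F\le\sqrt m/16$.

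\begin{lemma}\label{lem:revealed}
Let $G_1,G_2,\ldots$ be finitely many independent Haar matrices in $SO(m)$. Suppose a deterministic algorithm adaptively makes, for each $j$, at most $m/256$ products with $G_j$ or $G_j^\top$. Conditioned on its transcript, the $G_j$ are independent and partially revealed.
\end{lemma}

\begin{proof}
Use induction on the queries, with $V_j$ spanned by the vectors submitted to $G_j$ and those returned by $G_j^\top$. Given the past, the next query is fixed and involves one matrix. Its answer adds one constraint $G_ju=v$, and the conditional law is the uniform law on the corresponding smaller coset (cf.\ \cite[Lemma~3]{Shamir}).
\end{proof}

\subsection{Step 2: A Short Random Word Forgets Its Input}

Let $r=\lfloor(\log_2m)/40\rfloor$. A \emph{stage} based on $G$ is a product
\[
H_G:=GW_r\cdots GW_2\,GW_1\,W_*,
\]
where $W_1,\ldots,W_r$ are letters. Intuitively, each use of $G$ erases the component of a vector in $V^\perp$, and the letters prevent the vector from staying in $V$. The complication is that the same $G$ is used throughout. We will see that its memory is confined to an $r\times r$ Gram matrix, which $W_*$ makes almost independent of the input.

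\begin{lemma}\label{lem:stage}
Let $G$ be partially revealed, and let $x,x'$ be unit vectors. The laws of $H_Gx$ and $H_Gx'$ have a coupling under which, with probability $1-o(1)$, the two vectors are within distance $m^{-1/50}\norm{x-x'}$.
\end{lemma}

\begin{proof}
\emph{The coupling.} The matrix $N=G\Pi$ is deterministic, and so is the projection $Q=I-NN^\top$ onto $(GV)^\perp$. Let $m'=\dim V^\perp$ and $\gamma=\sqrt{m'/m}\in[0.99,1]$. Set
\[
v_0=W_*x,\qquad a_i=PW_iv_{i-1},\qquad v_i=GW_iv_{i-1}=NW_iv_{i-1}+Ga_i .
\]
Gram--Schmidt gives $a_j=\sum_{k\le j}\ell_{jk}u_k$, with orthonormal $u_k\in V^\perp$, $\ell_{jj}\ge0$ and $|\ell_{jk}|\le1$. (If $\ell_{jj}=0$, choose $u_j$ by a fixed rule.) Let $z_k=Gu_k$. Since $u_k$ is determined by the letters and $z_1,\ldots,z_{k-1}$, the vectors $z_1,\ldots,z_r$ form a uniformly random orthonormal system in $(GV)^\perp$, independent of the letters. Define
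\[
R_{i,j}=(NW_i)\cdots(NW_{j+1}),\qquad R_{i,i}=I,\qquad S_{i,j}=PW_iR_{i-1,j}\qquad(0\le j<i\le r).
\]
These matrices have norm at most $1$, and unrolling the recursion gives
\begin{equation}\label{eq:unroll}
v_i=R_{i,0}v_0+\sum_{1\le k\le j\le i}\ell_{jk}R_{i,j}z_k,\qquad
a_i=S_{i,0}v_0+\sum_{1\le k\le j<i}\ell_{jk}S_{i,j}z_k .
\end{equation}
Thus the trajectory is a function of $x$, the letters and the $z_k$. We generate the trajectory from $x'$ using the same letters and the same $z_k$, and mark its quantities by primes. Put $\Delta=\norm{x-x'}$, $e=v_0-v_0'$ and $\bar v=(v_0+v_0')/2$. We may assume $\Delta>0$.

\emph{A good event.} Let $\mu=m^{-1/4}$. Consider the event that for every matrix $M=S_{i,j}^\top S_{l,h}$, all $k,k'\le r$ and both $v\in\{v_0,v_0'\}$,
\begin{gather}
\Big|\ip v{Mv}-\frac{\tr M}m\Big|\le\mu,\qquad|\ip v{Mz_k}|\le\mu,\qquad
\Big|\ip{z_k}{Mz_{k'}}-\mathbf 1_{k=k'}\frac{\tr(MQ)}{m'}\Big|\le\mu,\label{eq:good1}\\
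|\ip e{M\bar v}|\le\mu\Delta,\qquad|\ip e{Mz_k}|\le\mu\Delta.\label{eq:good2}
\end{gather}
The matrices $M$, the matrix $W_*$ and the system $(z_k)$ are independent. By \eqref{eq:variance} and its Haar counterpart, the left sides have second moments $O(1/m)$ in \eqref{eq:good1} and $O(\Delta^2/m)$ in \eqref{eq:good2}. Here we used that $x-x'\perp x+x'$. By Chebyshev's inequality, the event fails with probability $O(r^6m^{-1/2})=o(1)$. The next two parts of the proof take place on this event. Let $\alpha=r^3\mu$, and note that $32^r\alpha\le r^3m^{-1/8}=o(1)$.

Write $\mathbf a_i=[a_1,\ldots,a_i]$, $\Gamma_i=\mathbf a_i^\top\mathbf a_i$ and $L_i=(\ell_{jk})_{j,k\le i}$, so that $\Gamma_i=L_iL_i^\top$. On the convex set of symmetric matrices with spectrum in $[1/2,2]$, the Cholesky factor is $2$-Lipschitz in Frobenius norm. To see this, note that $L^{-1}dL$ is the strictly lower part plus half the diagonal of $L^{-1}(d\Gamma)L^{-\top}$, so $\norm{dL}_F\le\norm L\norm{L^{-1}}^2\norm{d\Gamma}_F/\sqrt2\le2\norm{d\Gamma}_F$.

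\emph{The Gram matrices are well conditioned.} We compare $a_i$ with
\[
\tilde a_i=S_{i,0}v_0+\gamma\sum_{1\le j<i}S_{i,j}z_j .
\]
Since $NN^\top+Q=I$, induction gives $R_{h,0}R_{h,0}^\top+\sum_{1\le j\le h}R_{h,j}QR_{h,j}^\top=I$ for all $h$. Taking $h=l-1$, we get for $l\le i$ that
\[
S_{i,0}S_{l,0}^\top+\sum_{1\le j<l}S_{i,j}QS_{l,j}^\top=S_{i,l-1}S_{l,l-1}^\top=
\begin{cases}P&l=i,\\ S_{i,l}NP=0&l<i.\end{cases}
\]
Take traces, and use \eqref{eq:good1} and $\gamma^2/m'=1/m$. This yields $|\ip{\tilde a_i}{\tilde a_l}-\gamma^2\mathbf 1_{i=l}|\le r^2\mu$, and so $\norm{\tilde{\mathbf a}_i^\top\tilde{\mathbf a}_i-\gamma^2I}_F\le\alpha$.

We claim that $\norm{L_i-\gamma I}_F\le32^i\alpha$ for all $i\le r$. Suppose this holds for all indices below $i$. By \eqref{eq:unroll}, for $l\le i$,
\[
\norm{a_l-\tilde a_l}\le\sum_{1\le j<l}\norm{L_j-\gamma I}_F\le2\cdot32^{l-1}\alpha .
\]
Hence $\norm{\mathbf a_i-\tilde{\mathbf a}_i}_F\le4\cdot32^{i-1}\alpha$, both matrices have operator norm at most $3/2$, and
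\[
\norm{\Gamma_i-\gamma^2I}_F\le\alpha+3\cdot4\cdot32^{i-1}\alpha\le13\cdot32^{i-1}\alpha=o(1).
\]
Thus $\Gamma_i$ has spectrum in $[1/2,2]$, and the Lipschitz bound completes the induction. The same argument applies to $\Gamma_i'$.

\emph{The Gram matrices are close.} We claim that $\norm{L_i-L_i'}_F\le32^i\alpha\Delta$ for all $i\le r$. Suppose this holds for all indices below $i$. By \eqref{eq:unroll}, $a_l-a_l'=S_{l,0}e+y_l$, where as before $\norm{[y_1,\ldots,y_i]}_F\le4\cdot32^{i-1}\alpha\Delta$. The average $\bar a_h=(a_h+a_h')/2$ is a combination of at most $r^2$ vectors of the form $S_{h,0}\bar v$ or $S_{h,j}z_k$, with coefficients in $[-1,1]$. Therefore $|\ip{S_{l,0}e}{\bar a_h}|\le r^2\mu\Delta$ by \eqref{eq:good2}. Since
\[
\Gamma_i-\Gamma_i'=(\mathbf a_i-\mathbf a_i')^\top\bar{\mathbf a}_i+\bar{\mathbf a}_i^\top(\mathbf a_i-\mathbf a_i')
\]
and $\norm{\bar{\mathbf a}_i}\le3/2$, we obtain $\norm{\Gamma_i-\Gamma_i'}_F\le2\alpha\Delta+12\cdot32^{i-1}\alpha\Delta\le14\cdot32^{i-1}\alpha\Delta$. The Lipschitz bound again completes the induction. Returning to \eqref{eq:unroll}, on the good event we have
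\begin{equation}\label{eq:final}
\norm{v_r-v_r'}\le\norm{R_{r,0}e}+2r^3m^{-1/8}\Delta .
\end{equation}

\emph{The revealed part decays.} Let $M_i=\E\,(R_{i,0}e)(R_{i,0}e)^\top$, with no conditioning, and let $h_i=\norm{\Phi(M_i)}_F$. By Lemma~\ref{lem:public}, $h_0\le\norm{M_0}_F\le2\Delta^2/\sqrt m$. Since $M_i=N\Phi(M_{i-1})N^\top$ and $N^\top N=\Pi$,
\[
\norm{M_i}_F\le h_{i-1},\qquad\tr M_i\le\frac{\sqrt m}{16}h_{i-1}.
\]
So \eqref{eq:expander} gives $h_i\le h_{i-1}/8$, and $\tr M_r\le8^{-r}\Delta^2$. By Markov's inequality, $\norm{R_{r,0}e}\le2^{-r}\Delta\le2m^{-1/40}\Delta$, except with probability $2^{-r}$. Substituting in \eqref{eq:final} proves the lemma.
\end{proof}

We now define two kinds of random words $H$, each acting on a space $\cX$ by left multiplication:
\begin{itemize}
\item In the \emph{vector case}, $\cX$ is the unit sphere in $\reals^m$, and $H=H_{G_{850}}\cdots H_{G_1}$.
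\item In the \emph{matrix case}, $\cX=SO(m)$, and $H=G_{\bar r}W_{\bar r}\cdots G_1W_1$ with $\bar r=\lceil17\log_2m\rceil$.
\end{itemize}
Both words have length $O(\log m)$, but the first uses only a constant number of hidden rotations. We give $\cX$ the Riemannian metric induced by the Frobenius norm, and integrate against its uniform probability measure.

\begin{lemma}\label{lem:mix}
In either case, suppose the $G_j$ are independent and partially revealed. For every $x\in\cX$ and every smooth $f:\cX\to[0,1]$ with gradient norm at most $m^{16}$,
\[
\Big|\E f(Hx)-\int f\Big|=o(1).
\]
\end{lemma}

\begin{proof}
In the vector case, start a second trajectory from a uniformly random vector, and apply Lemma~\ref{lem:stage} at each stage. The second trajectory stays uniform. With probability $1-o(1)$ the two endpoints are within distance $2m^{-17}$, which proves the claim.

In the matrix case, $\psi(y)=\E f(Hy)$ has the same integral as $f$, so it is enough to bound its gradient. Fix $y$ and a skew-symmetric $X_0$ with $\norm{X_0}_F=1$. Let $P_i,\Pi_i$ be the projections associated with $G_i$, and define
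\[
X_i'=W_iX_{i-1}W_i^\top,\qquad Y_i=X_i'-P_iX_i'P_i,\qquad X_i=G_iY_iG_i^\top,
\]
\[
\partial_i=\frac{d}{ds}\Big|_{s=0}\E f\big(G_{\bar r}W_{\bar r}\cdots G_{i+1}W_{i+1}\,e^{sX_i}\,G_iW_i\cdots G_1W_1y\big).
\]
Then $\partial_0$ is a directional derivative of $\psi$. We claim that $\partial_{i-1}=\partial_i$. Indeed, $\partial_{i-1}$ is the derivative obtained by replacing $G_i$ with $G_ie^{sX_i'}$, and this derivative is linear in the generator. The part $P_iX_i'P_i$ contributes zero, because it is independent of $G_i$, and right multiplication by its exponential preserves the law of $G_i$. The remaining part $Y_i$ contributes $\partial_i$. Consequently $|\partial_0|\le m^{16}\,\E\norm{X_{\bar r}}_F$.

Let $M_i=\E\,X_i'^\top X_i'$ and $h_i=\norm{M_i}_F$, so that $h_1\le1$. From $Y_i=X_i'\Pi_i+\Pi_iX_i'P_i$ and skew-symmetry,
\[
\E\norm{Y_i}_F^2\le2\tr(\Pi_iM_i)\le\frac{\sqrt m}8h_i,\qquad
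\E\,Y_i^\top Y_i\preceq2(\Pi_iM_i\Pi_i+P_iM_iP_i).
\]
The second inequality implies $\norm{\E\,Y_i^\top Y_i}_F\le2h_i$. Conjugating by the independent matrix $G_i$ and averaging preserves the trace and does not increase this norm. Thus \eqref{eq:expander} gives $h_{i+1}\le h_i/4$, and $\E\norm{X_{\bar r}}_F^2\le\sqrt m\,4^{-\bar r}$. The diameter of $SO(m)$ is at most $\pi\sqrt m$, so $\psi$ varies by at most $\pi m^{16+3/4}2^{-\bar r}=o(1)$.
\end{proof}

\subsection{Step 3: Two Random Words Hide a Message}

On $\cX$, define the symmetric noise kernel
\[
\phi(y,z)=\zeta^{-1}\exp\big(-m^{15}\norm{y-z}_F^2/2\big),
\]
where $\zeta$ makes $\phi(y,\cdot)$ a probability density. By invariance, $\zeta$ does not depend on $y$. Let $H,H'$ be independent words as above, built from disjoint sets of independent Haar rotations in $SO(m)$. To \emph{encrypt} $x\in\cX$, draw
\[
z\sim\phi(Hx,\cdot),\qquad y\sim\phi(z,\cdot),\qquad\text{and set}\quad q=H'^\top y .
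\]
The letters form the secret key.

\begin{lemma}\label{lem:cipher}
In both the vector and the matrix case, the following holds for every $x\in\cX$.
\begin{enumerate}
\item With probability $1-o(1)$, $\norm{H^\top H'q-x}_F\le2m^{-6}$.
\item Suppose an algorithm receives $q$ and makes, for each hidden rotation, at most $m/256$ products with it or its transpose. The law of its output changes by $o(1)$ in total variation if $q$ is replaced by a uniform element of $\cX$, independent of the rotations.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=m^{-6}$. By the usual volume argument, $\cX$ is covered by $(1+4\sqrt m/\delta)^{m^2}$ Frobenius balls of radius $\delta/2$ centered in $\cX$, and all such balls have equal measure. Hence $\zeta\ge\exp(-m^3/8-O(m^2\log m))$. A draw from $\phi(y,\cdot)$ is therefore farther than $\delta$ from $y$ with probability at most $\zeta^{-1}e^{-m^3/2}=o(1)$. Since $\norm{H^\top H'q-x}_F=\norm{y-Hx}_F$, the first assertion follows.

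For the second assertion, we may fix the algorithm's randomness. Call the experiment with independent uniform $q$ \emph{ideal}. Relative to it, the actual joint law of the rotations and $q$ has density
\[
\E_{\text{letters}}\int\phi(Hx,z)\,\phi(H'q,z)\,dz .
\]
The likelihood ratio of $q$ and the transcript is the ideal conditional expectation of this density. By Lemma~\ref{lem:revealed}, it equals $\int g_1g_2$, where
\[
g_1(z)=\E\,\phi(Hx,z),\qquad g_2(z)=\E\,\phi(H'q,z).
\]
Here $q$ is fixed, and the expectations are over the letters and over independent partially revealed rotations.

For any measurable $S\subseteq\cX$, the function $f(y)=\int_S\phi(y,z)\,dz$ is smooth and takes values in $[0,1]$. Its gradient has norm at most $m^{15}\sqrt m$, because $\phi(y,z)\propto\exp(m^{15}\ip yz)$ on $\cX$. Lemma~\ref{lem:mix} with $S=\{g_i<1\}$ thus gives $\int(1-g_i)_+=o(1)$ for $i=1,2$. Since
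\[
g_1g_2\ge1-(1-g_1)_+-(1-g_2)_+,
\]
the likelihood ratio is almost surely at least $1-o(1)$. This implies the total variation bound.
\end{proof}

\subsection{Step 4: Storing Matrices Inside a Linear System}

The next lemma adds arbitrary data to a symmetric system, so that programs can use the data at constant cost. For $b\in\reals^M$, let $\hat b\in\reals^n$ be $b$ padded with zeros. For $x\in\reals^n$, let $x_0$ consist of its first $M$ coordinates.

\begin{lemma}\label{lem:store}
For every $t$ there is a constant $C_t$ with the following property. Let $B$ be a symmetric $M\times M$ matrix with $\norm B\le1$ and $\norm{B^{-1}}\le\kappa$, which in the preconditioned model is also positive definite. Let $Z_1,\ldots,Z_t$ be $M\times M$ matrices of norm at most $1$, and let $n\ge3(t+1)M$. In each model there is a valid $n\times n$ matrix $A$, with $D$ depending only on $t,M,n$, such that:
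\begin{enumerate}
\item $\cond(A)\le C_t\kappa$.
\item A query can be answered using one product with each of $B$, $Z_i$ and $Z_i^\top$.
\item $\norm{Bx_0-b}\le\frac32\norm{Ax-\hat b}$ for all $x$ and $b$.
\item Let $k\ge1$, and let $g$ be a linear combination of at most three words of length at most $k$ in the $Z_i,Z_i^\top$. Then some program $p$ with at most $C_tk$ steps satisfies $\norm{Ap-I}\le3\norm{Bg-I}$, and $\norm{Ap\hat b-\hat b}=\norm{Bgb-b}$ for all $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=t+1$, and let $\eta>0$ be small depending on $t$. Let $X$ be the symmetric $sM\times sM$ matrix of the quadratic form
\[
x_0^\top Bx_0+\sum_{i=1}^t\norm{x_i-\eta Z_ix_0}^2 .
\]
Put $\Sigma=\diag(1,\ldots,s)\otimes I_M$ and $F=\eta(I_s+\mathbf1\mathbf1^\top)\otimes I_M$. In the two-sided and the preconditioned model respectively, define
\[
A=\begin{pmatrix}X&F&0\\F&0&\Sigma\\0&-\Sigma&0\end{pmatrix}\oplus I,
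\qquad
A=\begin{pmatrix}X+F\Sigma^{-1}F&F\\F&\Sigma\end{pmatrix}\oplus I,
\]
where the identity pads the dimension to $n$. We call the displayed block rows \emph{groups}. Let $D$ equal $2$ on the second group and $1$ elsewhere. A query requires a single product with $X$, which gives item 2.

In both cases, the Schur complement onto the first group is $X$. Block elimination, followed by the change of variables $x_i\mapsto x_i-\eta Z_ix_0$, gives
\[
A=U\diag(B,R)\,L .
\]
Here $R$ is an invertible matrix that does not depend on $B$ or the $Z_i$, with $\norm{R^{\pm1}}\le s$. The matrices $U$ and $L$ are upper and lower block triangular with identity diagonal blocks, and are within $O_t(\eta)$ of the identity. Choose $\eta$ so that $\norm{U^{\pm1}},\norm{L^{\pm1}}\le3/2$. This gives item 1. In the preconditioned model $U=L^\top$ and $R\succ0$, so $A\succ0$. Since $U\hat b=\hat b$ and $(Lx)_0=x_0$, the first block of $U^{-1}(Ax-\hat b)$ is $Bx_0-b$, which gives item 3.

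Call a matrix \emph{cheap} if a program with $O_t(1)$ steps applies it. Linear combinations and products of $O_t(1)$ cheap matrices are cheap. We claim that every \emph{block unit}, meaning a matrix with $I_M$ in one block of the unpadded part and zeros elsewhere, is cheap. In the two respective models,
\[
-\tfrac14(A-A^\top)^2=\diag(0,\Sigma^2,\Sigma^2)\oplus0,\qquad(D-I)A(D-I)=\diag(0,\Sigma)\oplus0 .
\]
By polynomial interpolation, the spectral projections of these matrices are cheap. One of them is the projection $E$ onto the first group and the padding. The cheap matrices $(I-E)AE$ and $EA(I-E)$ consist of $F$ in group position $(2,1)$ and $(1,2)$. Their product is $F^2$ in position $(2,2)$, and all blocks of $F^2$ are nonzero multiples of $I_M$. Multiplying on both sides by spectral projections yields all block units within the second group. The invertible matrices $F$, and $\Sigma$ inside $A-A^\top$, connect this group to the others, which proves the claim.

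The blocks $(i,0)$ and $(0,i)$ of $A$ are $-\eta Z_i$ and $-\eta Z_i^\top$, up to fixed multiples of $I_M$. So $Z_i$ and $Z_i^\top$, placed in any block, are cheap. The projection onto the padding is cheap too, and hence so are $U^{-1}$, $L^{-1}$ and $\diag(0,R^{-1})$. Therefore
\[
p=L^{-1}\diag(g,R^{-1})\,U^{-1}
\]
takes $O_t(k)$ steps. Item 4 follows from $Ap-I=U\diag(Bg-I,0)\,U^{-1}$.
\end{proof}

\subsection{Step 5: A Hard Positive Definite System}

Theorems~\ref{thm:main} and~\ref{thm:all} need a starting problem whose complexity is linear in the dimension at constant accuracy. A variant of the Wishart argument of \cite{BHSW} supplies one.

\begin{lemma}\label{lem:base}
There is a constant $C_0$ such that for every large integer $m$, no algorithm with at most $m/512$ queries returns a $\frac34$-solution of $Bx=e_1$ with probability at least $0.6$ for all $m\times m$ matrices $B\succ0$ with $\norm B\le1$ and $\norm{B^{-1}}\le C_0m^3$.
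\end{lemma}

\begin{proof}
Let $S=YY^\top$, where $Y$ is an $m\times\nu$ standard Gaussian matrix and $\nu\in\{m-1,m\}$. Let
\[
B=\frac{\Lambda S\Lambda}{9m},\qquad\Lambda=\diag\Big(\frac1{100\sqrt m},1,\ldots,1\Big).
\]
Suppose the algorithm exists. Run it on $B$, check its residual with one more query, and accept if the residual is at most $3/4$.

If $\nu=m$, then $\norm Y\le3\sqrt m$ and $\norm{Y^{-1}}=O(\sqrt m)$ with probability at least $0.98$ \cite{Edelman}. For suitable $C_0$, the test thus accepts with probability at least $0.58$. If $\nu=m-1$, then $B$ has a null vector $\Lambda^{-1}u$, with $u$ uniform on the sphere. With probability at least $0.98$ we have $|u_1|\ge1/(50\sqrt m)$. In that case the normalized null vector has first coordinate at least $2/\sqrt5>3/4$ in absolute value, and no $\frac34$-solution exists. So the test accepts with probability at most $0.02$.

On the other hand, the test uses $T\le m/256$ products with $S$, and we may take the queries to be orthonormal. For a fixed unit vector $v$, we have $v^\top Sv\sim\chi^2_\nu$, the component of $Sv$ orthogonal to $v$ is $\sqrt{v^\top Sv}$ times a standard Gaussian, and the Schur complement on $v^\perp$ is Wishart with $\nu-1$ degrees of freedom. The chi-square variable, the Gaussian and the Schur complement are independent, as one sees by rotating $Y^\top v$ onto a coordinate axis. Later queries are equivalent to queries to the Schur complement. By induction, the transcript is generated from independent variables $\chi^2_\nu,\ldots,\chi^2_{\nu-T+1}$ by a randomized rule that does not depend on $\nu$.

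The divergence $\mathrm{KL}(\chi^2_{a-1}\|\chi^2_a)$ is the first-order Taylor remainder of $\log\Gamma$ between $(a-1)/2$ and $a/2$. Since $(\log\Gamma)''(y)\le2/y$ for $y\ge1$, it is at most $1/(2(a-1))$. The two transcript laws therefore have divergence at most $T/(2(m-T))\le1/510$. By Pinsker's inequality their total variation distance is below $0.04$, a contradiction.
\end{proof}

\subsection{Step 6: Construction and Proof of the Theorems}

\textbf{The reduction.} Let $m$ be large and odd. Fix a unit vector $b\in\reals^m$, and an $m\times m$ matrix $B$ as in Lemma~\ref{lem:store} with $\norm{B^{-1}}\le\kappa_0$. Encrypt $B^{-1}b/\norm{B^{-1}b}$ using the vector case of Lemma~\ref{lem:cipher}. Apply Lemma~\ref{lem:store} with $M=m$, storing $K_1,\ldots,K_d$, the $1700$ hidden rotations, and $qb^\top$. The number $t$ of stored matrices is a universal constant. The matrix
\[
g=\norm{B^{-1}b}\;H^\top H'\,qb^\top
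\]
is a multiple of a word of length $O(\log m)$ in the stored matrices and their transposes. With probability $1-o(1)$ it satisfies $\norm{Bgb-b}\le2\kappa_0m^{-6}$, and then
\begin{equation}\label{eq:easy}
\cond(A)\le C_t\kappa_0,\qquad\opt_{2\kappa_0m^{-6}}(A,\hat b)=O(\log m).
\end{equation}

Suppose an algorithm with $T\le m/512$ queries returns an $\varepsilon$-solution with probability at least $2/3$ whenever \eqref{eq:easy} holds. On our random instance it succeeds with probability at least $2/3-o(1)$, and then $x_0$ is a $\frac32\varepsilon$-solution of $Bx=b$. With $B$ and $b$ fixed, its execution is determined by its own randomness, by $q$, and by at most $2T\le m/256$ products with each hidden rotation or its transpose. By Lemma~\ref{lem:cipher}, $x_0$ remains a $\frac32\varepsilon$-solution with probability at least $0.6$ when $q$ is replaced by an independent uniform vector.

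This last experiment can be simulated without knowing $B^{-1}b$: sample the rotations and $q$, and answer each query with one product with $B$. We have thus obtained a single $T$-query algorithm which, for \emph{every} such $B$ and $b$, finds a $\frac32\varepsilon$-solution with probability at least $0.6$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the largest odd integer with $3(t+1)m\le n$, and let $\kappa_0=C_0m^3$. For large $n$, we have $C_t\kappa_0\le n^4$ and $2\kappa_0m^{-6}\le1/n$. If $T\le m/512$, the reduction with $\varepsilon=1/2$ contradicts Lemma~\ref{lem:base}. Hence $T>m/512=\Omega(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
We use \cite[Theorem~1]{Shamir}, with the dimension given by its proof. For large $\kappa_1$ and small $\varepsilon_1$, there is a dimension $O(\kappa_1^2\log^2(1/\varepsilon_1))$ in which $\Omega(\kappa_1\log(1/\varepsilon_1))$ queries are needed to find, with probability $2/3$, an $\varepsilon_1$-solution of every symmetric system $B_1x=b$ with spectrum in $[-\kappa_1,-1]\cup[1,\kappa_1]$.

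Let $\kappa_0=\kappa/C_t$ and $\varepsilon_1=3\varepsilon/2$. In the two-sided model take $\kappa_1=\kappa_0$ and $B=B_1/\kappa_0$. In the preconditioned model take $\kappa_1=\sqrt{\kappa_0}$ and $B=B_1^2/\kappa_0$. In both cases a product with $B$ costs at most two products with $B_1$. An $\varepsilon_1$-solution $y$ for $B$ gives one for $B_1$, namely $y/\kappa_0$ or $B_1y/\kappa_0$.

Normalize $b$, and pad $B$ with an identity and $b$ with zeros to an odd dimension $m=\Theta((\kappa/\varepsilon)^2)$. Choose the implied constant so large that $2\kappa_0m^{-6}\le\varepsilon$ and $m/512\ge\kappa\log(1/\varepsilon)$, and let $n=3(t+1)m$. If $T>m/512$ we are done. Otherwise, run the reduction twice and keep the answer with the smaller residual. This succeeds with probability at least $0.84$, using $O(T+1)$ products with $B_1$. Therefore $T+1=\Omega(\kappa_1\log(1/\varepsilon))$, which gives the claim for large $\kappa$.
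\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $B$ be as in Lemma~\ref{lem:base}, of dimension $m_0$. Put $m=2m_0+1$, $\kappa_0=C_0m_0^3$ and $Y=B^{-1}/\kappa_0$. Using the matrix case of Lemma~\ref{lem:cipher}, encrypt
\[
\begin{pmatrix}Y&-\sqrt{I-Y^2}\\ \sqrt{I-Y^2}&Y\end{pmatrix}\oplus1\ \in\ SO(m).
\]
Let $G_1,\ldots,G_{\bar r}$ be the rotations of $H$, and $G_{\bar r+1},\ldots,G_{2\bar r}$ those of $H'$. Set $M=2\bar rm$, and view $\reals^M$ as $2\bar r$ slots of dimension $m$. Apply Lemma~\ref{lem:store} to $B\oplus I_{M-m_0}$, storing
\[
I\otimes K_1,\ \ldots,\ I\otimes K_d,\qquad I\otimes q,\qquad\diag(G_1,\ldots,G_{2\bar r}),
\]
the cyclic shift of the slots, and the projection $J$ onto the first $m_0$ coordinates. Again $t$ is a universal constant. We take $m_0$ maximal subject to $3(t+1)M\le n$, so that $m_0=\Theta(n/\log n)$.

To apply $H^\top H'q$ to a vector in the first slot, apply its factors in turn, shifting the vector to slot $j$ when $G_j$ or $G_j^\top$ is needed. This takes $O(\bar r)$ shifts in total and ends in the first slot. Call the resulting word $w$, and let $g=\kappa_0JwJ+I-J$. With probability $1-o(1)$,
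\[
\norm{(B\oplus I)g-I}\le2\kappa_0m^{-6}\le\frac1{3n}.
\]
By Lemma~\ref{lem:store}, $A$ then satisfies the promise of the theorem. Each query to $A$ still uses one product with each $G_j$ and one with each $G_j^\top$. If $T\le m_0/512$, we may therefore replace $q$ by an independent Haar rotation, exactly as in the reduction above. The first $m_0$ coordinates of the output are then a $\frac34$-solution of $Bx=e_1$ with probability at least $0.6$, contradicting Lemma~\ref{lem:base}. Hence $T=\Omega(n/\log n)$.
\end{proof}

\end{document}
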